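# The Limits of Forecasting against Mean-Based Learners

Claude

*Autonomous unpublished manuscript*

**Abstract**

When can an expert earn more from a learning decision-maker than from one who runs a calibration test, and by how much? Jain and Perchet show that the test holds her to a static persuasion value, and give one game in which a mean-based learner concedes more. We find the limits of that example. The process is stationary and ergodic with finitely many conditionals, and each action is the unique best reply to some mixture of the conditionals that occur with positive frequency. With $n$ actions and nonnegative expert payoffs, the most she can guarantee against mean-based learners is at most $n-1$ times the persuasion value. This factor is tight with two states. If she knows the learner's tolerance, she can collect the entire gain with asymptotically calibrated forecasts. Finally, whether she gains at all is undecidable, even for one fixed Markov chain and one fixed decision problem, with only six parameters of her own payoff as input.

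Keywords: strategic forecasting, calibration, mean-based learning, Bayesian persuasion, undecidability.

JEL Codes: C72, C73, D83.

## 1 Introduction

An investor with no model of the market can use an analyst's track record in two ways. He can check that her forecasts are calibrated and then believe them. Or he can treat each forecast as a mere label, and take whichever action has done best after that label. Jain and Perchet [2024] compare these two heuristics. Under the first, an informed sender earns the value $\mathrm{Per}$ of a static persuasion problem (their Theorem 9). Under the second, known as mean-based learning, they exhibit a finite-horizon game in which she earns roughly 30% more (their Theorem 17). They leave open the characterization of what she can attain against regret minimizers.[^1]

We ask how far their example can be pushed. Let $V$ be the supremum of the long-run payoffs that the sender can guarantee against mean-based receivers. We keep their class of processes, and assume that every action is the unique best reply to some belief that the sender can induce.

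Our main result is that no effective characterization of the games with $V>\mathrm{Per}$ exists. We construct one Markov chain with 169 states, and one receiver who decides which of 48 assets to buy. The sender's payoff depends on six rational parameters, and $\mathrm{Per}=0$ for all of them. No algorithm can tell from the parameters whether $V>0$. The same holds when the receiver runs exponential weights and the sender uses finitely many forecasts. So changing the receiver's heuristic turns a linear program into an undecidable problem. The reason is that his cumulative payoffs form a memory in which the sender can be made to carry out a computation.

Although the existence of a gain is undecidable, its largest possible size can be found exactly. If the receiver has $n$ actions and the sender's payoffs are nonnegative, then $V\le (n-1)\,\mathrm{Per}$. The factor cannot be lowered, even with two states and a sender who cares only about the action. With $n$ states and payoffs in $\{0,1\}$, she can earn almost $1$ when persuasion gives her about $1/(n-1)$.

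The example of Jain and Perchet uses a known horizon and reverses the meaning of its messages halfway through. One might hope that an infinite horizon, or a calibration test run alongside the learning algorithm, would remove the gain. We show that neither does, if the test is the asymptotic one. A sender who knows the learner's tolerance earns $V$ with a calibrated strategy that uses a growing set of forecasts. Without this knowledge, she earns $V-\epsilon$ with an $\epsilon$-calibrated strategy and finitely many forecasts.

[^1]: In the October 2026 revision of their paper, these two results are Theorems 1 and 3.

### 1.1 Related Literature

**Persuading learners:** The static benchmark is that of Kamenica and Gentzkow [2011]. Lin and Chen [2024], independently of Jain and Perchet, give a persuasion game in which a mean-based receiver is exploited. They also show that no-swap-regret learning prevents this. Neither paper bounds the gain against mean-based receivers or determines when it occurs.

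**Optimizing against mean-based algorithms:** These algorithms were introduced by Braverman et al. [2018]. Deng et al. [2019] reduce play against them in bimatrix games to a control problem, and show that nothing is gained when the learner has two actions. The *plans* below are the paths of their control problem, and we use them as a tool. Our extremal games follow the idea of the declining prices of Braverman et al. and the free-fall contracts of Guruganesh et al. [2024].

**Computational barriers:** The hardness results closest to ours are NP-hardness results for games of growing size. They cover fictitious play [Assos et al., 2024], exponential weights [Assos et al., 2025] and broader mean-based families [Su and Vlatakis-Gkaragkounis, 2026]. We obtain undecidability at a fixed size, for the exact long-run comparison. We reduce from the emptiness problem for probabilistic automata [Nasu and Honda, 1969], in the form proved by Rote [2024]. Madani et al. [2003] used this problem to study planning with unobserved states. Our sender observes the whole history, so the work lies in making it unprofitable for her to treat different states of the automaton differently. The use of piecewise-constant dynamics to simulate machines goes back at least to Asarin et al. [1995].

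### 1.2 Organization

Section 2 sets up the game. Section 3 describes the sender's value, attains it with calibrated forecasts, and proves the sharp bound. Section 4 proves undecidability, and Section 5 concludes. Appendix A contains the remaining proofs.

## 2 Model

The set of states $\Omega$ and the set of actions $A$ are finite, with $n=|A|\ge2$. States follow a stationary ergodic process $\mu$, which the sender knows. The conditionals $p_t=\mu(\cdot\mid\omega_1,\dots,\omega_{t-1})$ take finitely many values. Their empirical distribution converges almost surely to a constant $C_\mu$ [Jain and Perchet, 2024, Lemma 18]. Let $D$ be the support of $C_\mu$, and let $\lambda\in\mathbb R^D$ be its vector of weights. We call the elements of $D$ *types*. Periods with $p_t\notin D$ have frequency zero.

In period $t$, the sender draws a forecast $f_t\in\Delta\Omega$ based on past forecasts and states. The receiver sees it and draws an action $a_t$. Then $\omega_t$ is drawn from $p_t$ and observed. The payoffs are $u_S(\omega_t,a_t)$ and $u_R(\omega_t,a_t)$, both bounded in absolute value by $U$.

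**Definition 1** *A forecasting strategy is $\epsilon$-calibrated if, almost surely,*

$$\limsup_{T\to\infty}\frac1T\sum_f\Big\|\sum_{t\le T:\,f_t=f}(\delta_{\omega_t}-f)\Big\|\le\epsilon .$$

*It is calibrated if this holds with $\epsilon=0$.*

Here $\delta_\omega$ is the Dirac distribution and the norm is Euclidean.

**Learning:** The *score* of action $a$ under forecast $f$ is $R_t^f(a)=\sum_{s<t:\,f_s=f}u_R(\omega_s,a)$. We use the infinite-horizon form of the mean-based property.

**Definition 2** *Let $\gamma=(\gamma_t)$ be a positive sequence tending to zero, called a tolerance. The receiver is $\gamma$-mean-based if he plays $a$ with probability at most $\gamma_t$ whenever $R_t^{f_t}(a)<\max_bR_t^{f_t}(b)-\gamma_tt$. He is mean-based if this holds for some tolerance.*

An example is *exponential weights*, which plays $a$ with probability proportional to $\exp(R_t^{f_t}(a)/\sqrt t)$. It has tolerance $t^{-1/4}$.

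A strategy *earns* $v$ against a receiver if $\liminf_T\frac1T\sum_{t\le T}u_S(\omega_t,a_t)\ge v$ almost surely. It *guarantees* $v$ if it earns $v$ against every mean-based receiver. A learner need not break ties in the sender's favour, so we maintain the following condition.

**Assumption 3** *Every action is the receiver's unique best reply to some belief in the convex hull of $D$.*

## 3 Main Results

We first express the two values that we want to compare as static problems. We then relate the second one to the dynamic game and bound the ratio between them.

### 3.1 Persuasion and plans

For $a\in A$, define $s_a,r_a\in\mathbb R^D$ by $s_a(p)=\mathbb E_p[u_S(\omega,a)]$ and $r_a(p)=\mathbb E_p[u_R(\omega,a)]$. A vector $x\in\mathbb R^D_+$ records how often a forecast has been sent at each type. We write $|x|$ for the $\ell_1$-norm. Action $a$ is optimal on the closed convex cone

$$K_a=\{x\in\mathbb R_+^D:\langle r_a,x\rangle\ge\langle r_b,x\rangle\text{ for all }b\}.$$

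After merging signals that induce the same action, the persuasion value of Jain and Perchet becomes

$$\mathrm{Per}=\max\Big\{\sum_a\langle s_a,x_a\rangle:\ x_a\in K_a,\ \sum_ax_a=\lambda\Big\}.\tag{1}$$

Against a learner, one forecast can induce different actions as its record grows.

**Definition 4** *A plan is a coordinatewise nondecreasing sequence $0=x_0\le x_1\le\dots\le x_m$, with actions $a_1,\dots,a_m$ such that $x_{j-1},x_j\in K_{a_j}$ for every $j$. Its endpoint is $x_m$, and its payoff is $\sum_j\langle s_{a_j},x_j-x_{j-1}\rangle$.*

Let $V(x)$ be the supremum of the total payoff of finitely many plans whose endpoints sum to $x$, and put $V=V(\lambda)$. One-step plans give $V\ge\mathrm{Per}$. The function $V(\cdot)$ is positively homogeneous and superadditive, and $|V(x)|\le U|x|$. It is therefore concave, and continuous at the interior point $\lambda$.

We will specify games directly in terms of types, using the following construction. Take a finite set $\Omega$, a full-support distribution $\lambda$ on it, and $\rho\in(0,1)$. The *sticky chain* redraws its state from $\lambda$ with probability $\rho$, and otherwise keeps it. The conditional after state $\tau$ is $(1-\rho)\delta_\tau+\rho\lambda$, and it has frequency $\lambda(\tau)$. So types can be identified with states. Any function $g$ on types is the conditional expectation of the payoff

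$$u(\omega)=\frac{g(\omega)-\rho\langle g,\lambda\rangle}{1-\rho}.\tag{2}$$

### 3.2 Exploiting a learner with calibrated forecasts

**Theorem 5**

1. *For every tolerance $\gamma$, some calibrated strategy earns $V$ against every $\gamma$-mean-based receiver.*
2. *For every $\epsilon>0$, some $\epsilon$-calibrated strategy with finitely many forecasts guarantees $V-\epsilon$.*
3. *There is a mean-based receiver, depending on $\mu$, against whom no strategy earns more than $V$.*

Thus $V$ is the supremum of the payoffs that the sender can guarantee. The proof is in Appendix A.1. The sender uses a stationary signaling policy with one signal for each step of each plan. At regular intervals she shifts the labels, so that the forecast attached to step $j$ moves to step $j+1$. Each forecast then travels through a plan. Its numerical value is chosen close to the frequency of states that it will have at the endpoint. Forecasts that have finished are therefore nearly accurate, and the others account for a small share of the history.

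The dependence on $\gamma$ in part 1 is necessary when $V>\mathrm{Per}$. For a given calibrated strategy, the calibration error is almost surely eventually below some deterministic sequence $\epsilon_t\to0$. The best reply to $f_t$ then trails the highest score by $O(\epsilon_tt)$. So some mean-based receiver eventually takes every forecast at face value, and Theorem 9 of Jain and Perchet holds the sender to $\mathrm{Per}$.

### 3.3 The largest possible gain

**Theorem 6** *If $u_S\ge0$, then $V\le(n-1)\,\mathrm{Per}$. Moreover, for every $n\ge2$ and $\epsilon>0$, there are games with $n$ actions, on Markov chains with positive transition probabilities, of each of the following kinds:*

1. *There are two states, $u_S\ge0$ does not depend on the state, $\mathrm{Per}>0$, and $V\ge(n-1-\epsilon)\,\mathrm{Per}$.*
2. *There are $n$ states, $u_S$ takes values in $\{0,1\}$, $V\ge1-\epsilon$, and $\mathrm{Per}\le\frac1{n-1}+\epsilon$.*

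**Proof.** Linear programming duality for (1) gives a vector $\phi\in\mathbb R^D$ and numbers $\beta_{ab}\ge0$ such that $\langle\phi,\lambda\rangle=\mathrm{Per}$ and

$$g_a:=\phi-\sum_b\beta_{ab}(r_a-r_b)\ \ge\ s_a\ \ge\ 0\qquad\text{for all }a.$$

For every $x\in K_a$, we have

$$\langle g_a,x\rangle\le\langle\phi,x\rangle\le\max_{b\ne a}\langle g_b,x\rangle.\tag{3}$$

The first inequality holds because $a$ is a best action at $x$. For the second, take $b\neq a$ to be a worst action for the receiver at $x$. Applying the first inequality to unit vectors shows that $\phi\ge0$.

Fix a plan and put $S=\langle\phi,x_m\rangle$. The functions $h_b(x)=\min\{\langle g_b,x\rangle,S\}$ are nondecreasing. Let $\Phi(x)$ be the sum of the $n-1$ smallest of the numbers $h_b(x)$.

Consider a step with action $a$. By (3), at both of its ends we have $h_a(x)=\langle g_a,x\rangle\le\max_{b\ne a}h_b(x)$. Hence, at both ends,

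$$\Phi(x)=\langle g_a,x\rangle+\big(\text{the sum of the }n-2\text{ smallest }h_b(x)\text{ with }b\ne a\big).$$

The second term is nondecreasing in $x$, and $g_a\ge s_a$. So the payoff of the step is at most the increase in $\Phi$. The plan therefore pays at most $\Phi(x_m)\le(n-1)\langle\phi,x_m\rangle$. Summing over plans gives $V\le(n-1)\,\mathrm{Per}$.

Both examples use the same kind of receiver. Take nonnegative linear functions $E,W$ on $\mathbb R_+^D$ and thresholds $0=c_0<c_1<\dots<c_{n-1}$. Let $A=\{1,\dots,n\}$ and

$$\langle r_k,x\rangle=\sum_{i=k}^{n-1}\big(c_iE(x)-W(x)\big).$$

An action $k<n$ is optimal exactly when $c_{k-1}E\le W\le c_kE$. Action $n$ is optimal when $W\ge c_{n-1}E$, and it pays the sender $0$. In both examples $W/E$ takes values strictly inside each of these ranges, so Assumption 3 holds. Fix a large number $B$.

*Part 1.* There are two types, $0$ and $1$, with $\lambda(0)=B^{-(n-1)}$. Let $E(x)=x(0)$, $W(x)=|x|$ and $c_k=B^k$ for $k\geq1$. Action $k<n$ pays the sender $B^{-k}$. On $K_k$ her payoff is $B^{-k}|x|\le x(0)$, so $\mathrm{Per}\le\lambda(0)$. Equality holds because $\lambda\in K_{n-1}$.

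Now let $x_k$ satisfy $x_k(0)=\lambda(0)$ and $|x_k|=B^k\lambda(0)$, for $k=1,\dots,n-1$. With $a_k=k$, this is a plan that ends at $\lambda$. Each step pays at least $(1-1/B)\lambda(0)$. Hence $V\ge(n-1)(1-1/B)\,\mathrm{Per}$. We realize the game on a sticky chain using (2), which leaves constant payoffs unchanged.

*Part 2.* The types are $0,\dots,n-1$. Let $\lambda(0)=1/B$, and give each other type the weight $\alpha=(1-1/B)/(n-1)$. Set

$$E(x)=\alpha Bx(0),\qquad W(x)=\sum_{i=1}^{n-1}B^ix(i),\qquad c_k=B+\dots+B^k,$$

and let $s_k(i)=\mathbf 1_{\{i=k\}}$. For $k<n$, the sender's payoff on $K_k$ is $x(k)\le B^{-k}W(x)\le\frac B{B-1}E(x)$. Thus $\mathrm{Per}\le\frac{B}{B-1}\alpha=\frac1{n-1}$.

Consider the plan that first adds all of types $0$ and $1$ under action $1$. It then adds all of type $k$ under action $k$, for $k=2,\dots,n-1$. After step $k$ we have $E=\alpha$ and $W=c_k\alpha$, so this is indeed a plan. It pays $1-1/B$.

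Realize the receiver's payoffs using (2), and take $u_S(\omega,k)=\mathbf 1_{\{\omega=k\}}$. This changes each $s_k(i)$, and hence both values, by at most $\rho$. Taking $B$ large and $\rho$ small completes the proof. ■

## 4 Deciding whether the sender gains

We now show that the games in which the sender beats the persuasion value cannot be recognized by any algorithm.

**Theorem 7** *There exist a Markov chain on 169 states with positive rational transition probabilities, a rational receiver utility satisfying Assumption 3, and sender utilities $u_S^w$, affine in $w\in[0,1]^6$ with rational coefficients, such that:*

1. *$\mathrm{Per}=0$ for every $w$.*
2. *No algorithm decides, given a rational $w$, whether $V>0$.*
3. *$V>0$ if and only if some strategy with finitely many forecasts earns a positive amount against exponential weights.*

We use the following result.

**Theorem 8 (Rote, 2024, Theorem 2(b), with cutpoint $1/2$)** *There are fixed rational stochastic $6\times6$ matrices $M_1,\dots,M_5$ and a fixed rational probability row vector $\pi$ for which the following is undecidable. Given a rational $w\in[0,1]^6$, is there a finite word $\ell_1\dots\ell_m$ with $\pi M_{\ell_1}\cdots M_{\ell_m}w>1/2$?*

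For a row vector $y\in\mathbb R^6_+$, let $\Psi(y)$ be the supremum of $yM_{\ell_1}\cdots M_{\ell_m}w$ over all words, including the empty one. The question is whether $\Psi(\pi)>1/2$. The function $\Psi$ is a supremum of linear functions with coefficients in $[0,1]$. So it is nonnegative, nondecreasing, sublinear, and $1$-Lipschitz for the $\ell_1$-norm. It also satisfies

$$\Psi(yM_\ell)\le\Psi(y),\qquad yw\le\Psi(y).\tag{4}$$

### 4.1 The game

The receiver's scores will store the distribution of the automaton. To apply a letter, the sender will have to move this whole distribution from one group of assets to another.

**Assets:** There are eight *registers*, $\mathsf H,\mathsf L_1,\dots,\mathsf L_5,\mathsf R,\mathsf X$. Each is a set of six assets. For $z\in\mathbb R^{48}$, we write $z^j\in\mathbb R^6$ for its part in register $j$. The registers are joined by twelve directed edges $e$, each carrying a matrix $M_e$:

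| Edge | Matrix |
|---|---|
| $\mathsf H\to\mathsf L_\ell$, for $\ell=1,\dots,5$ | $M_\ell$ |
| $\mathsf L_\ell\to\mathsf R$, for $\ell=1,\dots,5$ | identity |
| $\mathsf R\to\mathsf H$ | identity |
| $\mathsf H\to\mathsf X$ (the *exit*) | identity |

No two edges have the same unordered pair of endpoints.

**Types:** Each type $\tau$ has a vector $v_\tau\in\mathbb R^{48}$ of expected returns. Entries that are not specified are zero.

- There are 72 *transfers* $(e,i)$, one for each edge $e=(j\to j')$ and each $i\le6$. The vector equals $-1$ at asset $i$ of register $j$, and equals row $i$ of $M_e$ in register $j'$.
- There is one *load*. Its vector equals $\pi$ in register $\mathsf H$.
- There are 96 *shocks*. Their vectors equal $+1$ or $-1$ at a single asset.

In all cases $|v_\tau|\le2$, and the positive entries of $v_\tau$ sum to at most $1$. Put $z(x)=\sum_\tau x(\tau)v_\tau$. Let $\lambda$ be proportional to $122$ on each negative shock, and to $1$ on each of the other 121 types. Then every coordinate of $z(\lambda)$ is strictly negative.

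**Receiver:** An action $a$ is any set of assets, and $r_a(\tau)=\sum_{c\in a}v_\tau(c)$. Thus $x\in K_a$ exactly when $z(x)$ lies in the orthant

$$O_a=\{z:\ z_c\ge0\text{ for }c\in a,\ \ z_c\le0\text{ for }c\notin a\}.$$

Mixtures of shocks reach the interior of every orthant, so Assumption 3 holds.

**Sender:** The empty action pays $0$ at every type. Thirteen other actions *license* certain types.

- The action $\mathsf H$ licenses the load, which then pays $-1/2$.
- For each edge $e=(j\to j')$, the action $j\cup j'$ licenses the transfers $(e,i)$. Such a transfer pays $w_i$ if $e$ is the exit, and $0$ otherwise.

Under any nonempty action, every unlicensed type pays $-2$.

We realize this game on the sticky chain with $\rho=1/2$, using (2). Only the sender's utility depends on $w$.

### 4.2 The sender cannot outperform the automaton

The sender could try to apply different letters to different parts of the distribution. She could also exit with only its valuable part, or alter the scores with unlicensed types. A single potential function covers all such deviations.

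For $y\in\mathbb R^{48}_+$ and an edge $e=(j\to j')$, define

$$F_e(y)=\begin{cases}y^{\mathsf H}w&\text{if }e\text{ is the exit},\\ \Psi(y^jM_e+y^{j'})-|y^{\mathsf X}|&\text{otherwise},\end{cases}\qquad F(y)=\max_eF_e(y).$$

Then $F\ge0$, $F(0)=0$, and $F$ is $1$-Lipschitz for the $\ell_1$-norm. We write $z^+$ for the coordinatewise positive part of $z$.

**Lemma 9** *Suppose that $\Psi(\pi)\le1/2$. If $\Delta\in\mathbb R^D_+$, and both $z$ and $\tilde z=z+z(\Delta)$ lie in $O_a$, then*

$$\langle s_a,\Delta\rangle\le F(z^+)-F(\tilde z^+).$$

**Proof.** If $a$ is empty, both sides are zero. Otherwise write $\Delta=\Delta'+\Delta''$, where $\Delta'$ is the licensed part and $\Delta''$ is the unlicensed part. Let $\Pi$ be the linear map that sets the coordinates outside $a$ to zero. Then $z^+=\Pi z$, $\tilde z^+=\Pi\tilde z$ and $\Pi z(\Delta')=z(\Delta')$.

Let $\alpha$ and $\beta$ be the positive and negative parts of $\Pi z(\Delta'')$, so that $|\alpha|+|\beta|\le2|\Delta''|$. Put $y=z^++\alpha$ and $\tilde y=\tilde z^++\beta$. These vectors are nonnegative and supported in $a$, and $\tilde y=y+z(\Delta')$. The Lipschitz property gives

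$$F(z^+)-F(\tilde z^+)\ge F(y)-F(\tilde y)-2|\Delta''|.$$

Since $\langle s_a,\Delta''\rangle=-2|\Delta''|$, it remains to prove that

$$\langle s_a,\Delta'\rangle\le F(y)-F(\tilde y).\tag{5}$$

This is immediate if $a$ licenses nothing. There are three other cases.

*Load.* The vector $\tilde y$ is obtained by adding $h\pi$ to $y^{\mathsf H}$, for a number $h\ge0$. By sublinearity and (4), each $F_e$ rises by at most $h\Psi(\pi)\le h/2$. The payoff is $-h/2$, so (5) holds.

*Exit.* A vector $h\in\mathbb R^6_+$ moves from $\mathsf H$ to $\mathsf X$, and the payoff is $hw$. The exit term falls by $hw$. Every other term falls by at least $|h|\ge hw$. So (5) holds.

*Any other edge $e=(j\to j')$.* For some $h\in\mathbb R^6_+$, we have $\tilde y^j=y^j-h$ and $\tilde y^{j'}=y^{j'}+hM_e$. All other registers, including $\mathsf X$, are zero. The payoff is zero, and $F_e(\tilde y)=F_e(y)$.

Let $e'\ne e$. If $j'$ is not an endpoint of $e'$, monotonicity gives $F_{e'}(\tilde y)\le F_{e'}(y)$. If $j'$ is an endpoint of $e'$, then the other endpoint is not $j$, so that register is zero. By (4) and monotonicity,

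$$F_{e'}(\tilde y)\le\Psi(\tilde y^{j'})\le F_e(\tilde y)=F_e(y).$$

Hence $F(\tilde y)\le F(y)$, which is (5). ■

**Proof of Theorem 7.** *Part 1.* Since $\lambda\in K_\emptyset$, we have $\mathrm{Per}\ge0$. The only action under which a type can pay a positive amount is $a=\mathsf H\cup\mathsf X$. Let $x\in K_a$. The coordinates of $z(x)^{\mathsf H}$ have a nonnegative sum. A unit of an exit transfer lowers this sum by $1$, and a unit of any other type raises it by at most $1$. So the other types have at least as much mass in $x$ as the exit transfers. They pay $-2$ per unit, while exit transfers pay at most $1$. Thus $\langle s_a,x\rangle\le0$, and $\mathrm{Per}=0$.

*Part 2.* By Theorem 8, it suffices to show that $V>0$ exactly when $\Psi(\pi)>1/2$.

If $\Psi(\pi)\le1/2$, sum Lemma 9 over the steps of any plan. Its payoff is at most $F(0)-F(z(x_m)^+)\le0$. Hence $V=0$.

Conversely, suppose that $\pi M_{\ell_1}\cdots M_{\ell_m}w>1/2$. Start a plan with one unit of load under the action $\mathsf H$. Suppose that $z$ currently equals $y\ge0$ in register $j$ and is zero elsewhere, and let $e=(j\to j')$ be an edge. Adding $y_i$ units of each transfer $(e,i)$ leaves $yM_e$ in register $j'$ and zero elsewhere. Both vectors lie in $O_{j\cup j'}$, so this is a valid step under the action $j\cup j'$.

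Follow the cycle $\mathsf H\to\mathsf L_\ell\to\mathsf R\to\mathsf H$ for $\ell=\ell_1,\dots,\ell_m$, and then take the exit. The resulting plan pays $\pi M_{\ell_1}\cdots M_{\ell_m}w-1/2>0$. Let $x$ be its endpoint. For small $\theta>0$ we have $\lambda-\theta x\in K_\emptyset$, because $\lambda$ is strictly positive and $z(\lambda)$ is strictly negative. Scale the plan by $\theta$, and assign the remainder to a one-step plan with the empty action. This gives $V>0$.

*Part 3.* If $V>0$, apply part 2 of Theorem 5. The converse follows from a smoothed form of Lemma 9 and is proved in Appendix A.2. ■

The construction can also be read as a bimatrix game in which an optimizer chooses the type. Its Stackelberg value is zero, and the proof shows that it is undecidable whether some plan has a positive payoff. So the same barrier applies to the control problem of Deng et al. [2019].

## 5 Conclusion and Future Work

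Under our assumptions, a sender with nonnegative payoffs can multiply the persuasion value by up to $n-1$ against mean-based learners, and she cannot guarantee more. The asymptotic calibration test does not detect this if she knows the learner's tolerance. No algorithm identifies the games in which she gains.

Theorem 7 concerns the exact comparison with $\mathrm{Per}$, and does not rule out approximating $V$. We have not tried to minimize the number of states, and the smallest number for which the comparison is undecidable is unknown. It would also be useful to know how much of the gain survives when the calibration test has prescribed error margins that are tighter than the learner's tolerance.

## A Omitted Proofs

### A.1 Proof of Theorem 5

An *epoch* is an interval $[L,2L)$, where $L$ is a power of two. We first describe the sender's behaviour within an epoch.

**Lemma 10** *For every $\epsilon\in(0,1)$, there are a constant $\kappa>0$, finitely many labels $\ell$ with beliefs $q_\ell\in\Delta\Omega$, and a randomized rule that selects a label $\ell_t$ and an action $a_t^*$ from $(t,p_t)$, with the following property. Almost surely, for every sufficiently late epoch and every $T$ in it:*

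*(a) In all but $\epsilon L$ periods $t$ of the epoch, $a_t^*$ leads every other action by at least $\kappa L$, in the receiver's total payoff over the earlier periods of the epoch with label $\ell_t$.*

*(b) $\sum_{t=L}^Tu_S(\omega_t,a_t^*)\ge(T-L+1)V-\epsilon L$.*

*(c) $\sum_\ell\big\|\sum_{L\le t\le T:\,\ell_t=\ell}(\delta_{\omega_t}-q_\ell)\big\|\le\epsilon L$.*

**Proof.** Put $\eta=\epsilon/(2U+4)$. Take plans whose endpoints sum to $\lambda$ and whose total payoff is at least $V-\eta$.

*Removing ties.* By Assumption 3, each action $a$ is uniquely optimal at some $d_a\in\mathbb R_+^D$. For each plan, set $o_0=0$ and $o_j=o_{j-1}+c_jd_{a_j}$, with $c_j>0$ so large that $a_j$ is uniquely optimal at $o_j$. Replace the plan by the nondecreasing path

$$0,\quad\theta o_1,\quad(1-\eta)x_1+\theta o_1,\quad(1-\eta)x_1+\theta o_2,\quad(1-\eta)x_2+\theta o_2,\quad\dots$$

Along the whole leg from $(1-\eta)x_{j-1}+\theta o_j$ to $(1-\eta)x_j+\theta o_j$, action $a_j$ is optimal by a positive margin. Call these legs *strict*, and attach $a_j$ to them. Attach arbitrary actions to all other legs.

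Choose $\theta>0$ so that the final offsets $\theta o_m$, summed over the plans, are at most $\eta\lambda/2$. Add one more path, with a single leg, so that the endpoints sum to $\lambda$. Pad the paths with zero legs so that they all have the same number of legs, which we now call $m$.

Let $\Delta_{ij}$ and $a_{ij}$ be the increment and the action of leg $j$ of path $i$. Then $\sum_{i,j}\Delta_{ij}=\lambda$. The strict legs have total mass $1-\eta$ and a common margin $\zeta>0$. Moreover,

$$\sum_{i,j}\langle s_{a_{ij}},\Delta_{ij}\rangle\ge(1-\eta)(V-\eta)-U\eta\ge V-(2U+1)\eta.\tag{6}$$

Path $i$ has a nonzero endpoint $X_i$. Put $q_i=\sum_pX_i(p)\,p/|X_i|$.

*The rule.* Fix a power of two $N\ge m/\eta$. Split each epoch with $L\ge N$ into $N$ equal blocks, numbered from $1$ to $N$. When $p_t=p\in D$, draw $(i,j)$ with probability $\Delta_{ij}(p)/\lambda(p)$. In other periods, take any fixed pair. In block $b$, set $a_t^*=a_{ij}$ and $\ell_t=(i,b-j)$. The belief of this label is $q_i$.

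The label $(i,k)$ serves leg $j$ during block $k+j$. Call it *complete* if $0\le k\le N-m$. Incomplete labels occur only in the first $m$ and the last $m$ blocks.

*Verification.* The frequencies of types converge to $\lambda$. So by the strong law for bounded martingale differences, the periods with draw $(i,j)$, type $p$ and state $\omega$ almost surely have frequency $\Delta_{ij}(p)p(\omega)$. Their number in any subinterval of $[L,2L)$ is therefore this frequency times the length of the subinterval, up to a uniform error $o(L)$. Together with (6), this gives (b).

When a fraction $u$ of block $k+j$ has passed, the score of action $a$ under a complete label $(i,k)$ is

$$\frac LN\big\langle r_a,\ \Delta_{i1}+\dots+\Delta_{i,j-1}+u\Delta_{ij}\big\rangle+o(L).$$

If the leg is strict, then $a_{ij}$ leads by at least $\kappa L$ for large $L$, where $\kappa=\zeta/(2N)$. At most $3\eta L+o(L)$ periods have an incomplete label or a leg that is not strict. This gives (a).

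A complete label whose last block has ended contributes $o(L)$ to the sum in (c), by the choice of $q_i$. At time $T$, all other labels have been used only in the first $m$ blocks or in the latest $m$ blocks. They contribute at most $2\sqrt2\,\eta L$. This gives (c). ■

**Part 2.** Fix $\epsilon$ and apply the lemma. Choose $J$ with $2U\cdot2^{1-J}\le\kappa/2$. Assign to each label $\ell$ a list of $J$ forecasts within distance $\epsilon$ of $q_\ell$, with all forecasts distinct. This is possible because Assumption 3 implies $|\Omega|\ge2$. In the epoch with $L=2^r$, announce entry $r\bmod J$ of the list of $\ell_t$.

Any use of this forecast in an earlier epoch took place before period $2^{1-J}L$. Such uses change differences of scores by at most $\kappa L/2$. In the periods covered by (a), the action $a_t^*$ therefore leads by at least $\kappa L/2$. For any tolerance, this eventually exceeds $\gamma_tt$. The receiver then plays another action with probability at most $n\gamma_t$. By the martingale strong law, these deviations have frequency zero.

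The lengths of the epochs that begin by time $T$ sum to at most $2T$. By (a) and (b), the strategy earns $V-2(1+2U)\epsilon$. By (c) and the triangle inequality, it is $4\epsilon$-calibrated. Rescaling $\epsilon$ proves the claim.

**Part 1.** For $k\ge2$, apply the lemma with $\epsilon=1/k$ to obtain a rule and a constant $\kappa_k$. Choose increasing powers of two $L_k$ such that:

- under rule $k$, with probability at least $1-2^{-k}$, properties (a)–(c) hold in every epoch with $L\ge L_k$;
- $2\gamma_t<\kappa_k$ for all $t\ge L_k$.

Use rule $k$ in the epochs with $L_k\le L<L_{k+1}$. In each epoch, represent the labels by distinct forecasts that have never been used before and lie within $1/k$ of their beliefs.

Properties (a)–(c) depend only on the states and on the sender's draws in the epoch concerned. By the Borel–Cantelli lemma, they almost surely hold in all late epochs, with errors $1/k\to0$. The lead in (a) exceeds $\gamma_tt$. The calculation in part 2 now shows that the strategy is calibrated and earns $V$.

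**Part 3.** Let $x_t^f\in\mathbb R_+^D$ count, by type, the periods before $t$ with forecast $f$. If $p_t=p\in D$, the receiver draws a point uniformly from the segment joining $x_t^{f_t}$ to $x_t^{f_t}+\mathbf 1_p$, where $\mathbf 1_p$ is a unit vector. He *proposes* the first action, in a fixed order, that is optimal at this point. If $p_t\notin D$, he proposes an action that is optimal at $x_t^{f_t}$.

Each segment splits into finitely many intervals on which the proposal is constant, and the cones $K_a$ are closed. So, over the periods up to $T$ with forecast $f$ and $p_t\in D$, the sender's conditional expected payoffs from the proposals sum to the payoff of a plan ending at $x_{T+1}^f$. By the martingale strong law and the continuity of $V(\cdot)$ at $\lambda$, the proposals almost surely pay her at most

$$V\Big(\sum_fx_{T+1}^f\Big)+o(T)=TV+o(T).$$

It remains to make this receiver mean-based. Index forecasts by their order of first use. For each index and each action, $R_t^f(a)-\langle r_a,x_t^f\rangle$ is the sum of two terms. The first is a martingale with bounded increments. The second is bounded by $U$ times the number of earlier periods with $p_s\notin D$.

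Apply Azuma's inequality, with a union bound over the actions and the at most $t$ indices. By the Borel–Cantelli lemma, almost surely all the martingales are at most $t^{2/3}$ in absolute value for large $t$. The bound on the second term is $o(t)$ almost surely and depends only on the states. It is therefore almost surely eventually below a deterministic $o(t)$ sequence that depends only on $\mu$ and $U$.

Hence there is a tolerance $\gamma$ with $\gamma_tt\to\infty$ such that, under every strategy, almost surely

$$\max_{f,a}\big|R_t^f(a)-\langle r_a,x_t^f\rangle\big|\le\gamma_tt/3\qquad\text{for all large }t.$$

For large $t$, the proposal then trails the highest score by at most $2\gamma_tt/3+2U\le\gamma_tt$. Let the receiver play the proposal unless it trails by more than $\gamma_tt$, in which case he plays an action with the highest score. He is $\gamma$-mean-based, and almost surely departs from the proposals only finitely often. ■

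### A.2 Proof of Theorem 7, part 3

Suppose that $V=0$, so that $\Psi(\pi)\le1/2$. Fix a strategy that uses a finite set of forecasts.

By (2), the vector of realized returns in state $\omega$ is $\bar v_\omega=2v_\omega-z(\lambda)$. Its conditional mean at type $\tau$ is $v_\tau$. Let $Z_t^f$ be the sum of these vectors over the periods before $t$ with forecast $f$.

Scores are additive over assets, so exponential weights selects the assets independently. It has the same law as the rule that buys asset $c$ when coordinate $c$ of $Z_t^{f_t}+\sqrt t\,\xi$ is positive, where $\xi$ has independent standard logistic coordinates. Define

$$G_t(z)=\mathbb E_\xi\,F\big((z+\sqrt t\,\xi)^+\big).$$

This function is nonnegative and $1$-Lipschitz, and $|G_{t+1}-G_t|=O(t^{-1/2})$ uniformly. The laws of $z+\sqrt t\,\xi$ and $z'+\sqrt t\,\xi$ are at total variation distance $O(|z-z'|/\sqrt t)$. Since $z\mapsto F(z^+)$ has a bounded gradient almost everywhere, the gradient of $G_t$ is $O(t^{-1/2})$-Lipschitz.

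Condition on the history and the forecast in a period $t\ge2$ of type $\tau$, and write $Z=Z_t^{f_t}$. With probability $1-O(t^{-1/2})$, the vectors $Z+\sqrt t\,\xi$ and $Z+\sqrt t\,\xi+v_\tau$ lie in the same orthant. Apply Lemma 9 on this event, with $\Delta=\mathbf 1_\tau$. On its complement, both sides of the lemma's inequality are bounded. We obtain

$$\begin{aligned}\mathbb E[u_S(\omega_t,a_t)]&\le G_t(Z)-G_t(Z+v_\tau)+O(t^{-1/2})\\&\le G_t(Z)-\mathbb E\,G_t(Z+\bar v_{\omega_t})+O(t^{-1/2}).\end{aligned}$$

The second line is a Taylor expansion at $Z+v_\tau$, using that $\bar v_{\omega_t}-v_\tau$ is bounded and has mean zero.

Put $\Gamma_t=\sum_fG_t(Z_t^f)\ge0$, where the sum is over the finite set of forecasts. The variables $u_S(\omega_t,a_t)+\Gamma_{t+1}-\Gamma_t$ are bounded, and their conditional means are at most $O(t^{-1/2})$. Summing over $t$ and applying the martingale strong law gives

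$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}u_S(\omega_t,a_t)\le0\qquad\text{almost surely.}$$

So the strategy does not earn a positive amount against exponential weights. ■
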